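# The Optimal Algorithm for Prediction with Four Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial prediction with expert advice in a game that stops before each step with probability $\delta$. Gravin, Peres and Sivan solved this game exactly for three experts. For four and five experts, only the limit $\delta\to0$ has been solved. We give the exactly optimal algorithm, adversary and regret for four experts and every $\delta\in(0,1)$. The solution is described by two sequences of numbers, which are explicit series from some index on and are completed by a finite recursion. We also compute the exact regret of the comb adversary. It is strictly suboptimal for every $\delta$, and its deficit is asymptotic to an explicit multiple of $\delta^{7/8}$.

## 1 Introduction

In prediction with expert advice, a player repeatedly chooses one of several experts to follow. At the same time an adversary assigns each expert a gain in $[0,1]$. The player collects the gain of the chosen expert and then sees all the gains. The *regret* is the total gain of the best expert minus the total gain of the player. We work in the *geometric horizon model*, where the game lasts $t\ge0$ steps with probability $\delta(1-\delta)^t$.

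**Questions and motivation.** The main theorem of Gravin, Peres and Sivan [12] gives the optimal algorithm, adversary and regret for three experts and every $\delta$. For four experts, their computations indicated that the optimal adversary depends on $\delta$ and on the sizes of the gaps between the experts. They conjectured that the *comb adversary*, which tosses a fair coin to advance either the odd-ranked or the even-ranked experts, is optimal as $\delta\to0$. Bayraktar, Ekren and Zhang [4] proved this for four experts. Two questions remain.

1. Can the four-expert game be solved exactly at a fixed $\delta$?
2. Where does the optimal adversary improve on the comb, and by how much?

**Notation.** Define $\theta>0$ by $\cosh\theta=1/(1-\delta)$, and put
$$\xi=e^{-\theta},\qquad c_t=\cosh\theta t,\qquad s_t=\sinh\theta t,\qquad c=c_1,\qquad s=s_1.$$
This $\xi$ is the one used in [12]. We write $R_\delta$ for the minimax regret with four experts.

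### Our contributions

*Reduction to two rays.* Unless three experts are tied, it is optimal for the adversary to toss a fair coin between the two outer experts and the two middle experts. Up to a common shift, the states with a three-way tie form two rays. At each of these states, one of two specified moves is optimal.

*Two sequences describe the game.* The value function and the optimal algorithm are elementary functions of the state and of two sequences $\alpha_n,\beta_n$, defined in Section 3.

Our results are as follows.

**1. Four experts, every $\delta$.** Algorithm 1 is minimax optimal. Theorem 1 gives the matching adversary and the exact regret. For example, $R_{1/5}=46/45$.

> **Algorithm 1: optimal algorithm for four experts.** At each step:
>
> 1. Sort the cumulative gains as $x_1\ge x_2\ge x_3\ge x_4$. Let $u=x_1-x_2$, $v=x_3-x_4$ and $n=x_1+x_2-x_3-x_4$.
> 2. If $n=0$, follow a uniformly random expert. Otherwise compute
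> $$\mu=\frac{(1+\alpha_n-\beta_nc_n)\,c_v-(\xi^n+\alpha_nc_n-\beta_n)\,c_u}{2s_n}.$$
> 3. Follow the expert of rank $i$ with probability $p_i$, where
> $$p_{1},p_2=\frac{1-\mu\pm(1-\xi^u+\alpha_ns_u)}2,\qquad p_{3},p_4=\frac{\mu\pm\beta_ns_v}2.$$

**2. The comb adversary.** The comb is strictly suboptimal for every $\delta$. Theorem 2 determines its deficit and yields
$$R_\delta=\frac{\pi}{4\sqrt{2\delta}}-\frac{11\pi}{96}\sqrt{2\delta}+\frac8{63}\Big(\frac{35}{32}\Big)^{3/4}(2\delta)^{7/8}+O\Big(\delta\log\frac1\delta\Big).$$
The first term is the result of [4]. The comb attains the first two terms and misses the third.

**Remarks.**

1. The dependence on $\delta$ and on gap sizes observed in [12] can be confined to the two rays. For $\delta\ge1/6$ it can be confined to the state where all four experts are tied.
2. For $\delta<1/6$, the move at each point of the rays is read off from a recursion of length $O(\delta^{-1/2}\log\frac1\delta)$. We do not claim that the move changes only once along each ray.
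3. The proofs use no computer calculation.

**Related work.**

*Classic works:* Cover [10] solved the game with two experts. Multiplicative weights [14, 15] is optimal to leading order for a fixed horizon when the horizon and the number of experts both grow [8].

*Recent works:* Abbasi-Yadkori, Bartlett and Gabillon [1] gave near-optimal strategies for three experts and a fixed horizon. Drenska and Kohn [11] showed that the rescaled value converges to the solution of a PDE. That PDE was solved for four experts in [4], and its fixed-horizon version in [3]. Following numerical evidence against the comb [9], the five-expert PDE was solved independently by Calder and Drenska [5] and by Bayraktar, Ekren and Kolliopoulos [2]; see [6] for a fixed horizon. With six or more experts, no single split by ranks is optimal at all states of the limiting problem [7]. Kobzar, Kohn and Wang [13] give upper and lower bounds for any number of experts. To our knowledge, no earlier work solves the game at fixed $\delta$ with more than three experts.

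We borrow three ideas. From [12] we take balanced adversaries and the method of guessing a value function and verifying both strategies against it. Our guess has the same dependence on $u$ and $v$ as the limiting solution in [4]. The use of a minimum principle to reduce the verification to a boundary is adapted from [4, 2].

## 2 Preliminaries

**Binary gains.** It suffices to treat gains in $\{0,1\}$ [12, Appendix A]. Given gains in $[0,1]$, the player rounds them randomly without bias and runs the binary algorithm on the rounded gains. By Jensen's inequality the regret guarantee is preserved. An action of the adversary is thus a set $I$ of experts to advance, with gain vector $\mathbf 1_I$.

**States.** We name experts by rank, so a state is an integer vector $x_1\ge x_2\ge x_3\ge x_4$. The coordinates $u,v,n$ of Algorithm 1 satisfy $n=u+v+2(x_2-x_3)$. We call $n$ the *level*, and the set $u+v=n$ the *wall*. For $n\ge1$, the end $u=0$ of the wall is the state $x_1=x_2=x_3>x_4$, and the end $u=n$ is the state $x_1>x_2=x_3=x_4$. The *value* of a state is the minimax expectation of the final largest cumulative gain minus the player's future gain.

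**Balanced adversary.** An adversary is *balanced* if, given the past, all experts have the same expected gain in the next step. Every algorithm has the same regret against such an adversary. Following [12], we denote a balanced move by its support. The moves $\{13\}\{24\}$, $\{14\}\{23\}$, $\{14\}\{2\}\{3\}$ and $\{1\}\{2\}\{3\}\{4\}$ are uniform on their supports. The move $\{1\}\{23\}\{24\}\{34\}$ has probabilities $\frac25,\frac15,\frac15,\frac15$.

## 3 Geometric horizon with four experts

**The two sequences.** For sequences $(\alpha_n),(\beta_n)$ and real $u$, write $v=n-u$ and define
$$T_n(u)=\tfrac s2(\alpha_ns_u+\beta_ns_v-\xi^u)-(\alpha_{n+1}-\alpha_n)c_{u+1}+(c\beta_n-\beta_{n+1})c_v,$$
$$S_n(u)=\alpha_nc_{u+1}+\beta_nc_{v+1}-\alpha_{n+2}c_u-\beta_{n+2}c_v-(1-\xi)\xi^u.$$
These will measure what the adversary loses by playing $\{1\}$ and $\{12\}$ on the wall. We require
$$\min\{T_n(0),S_n(0)\}=0,\qquad \min\{T_n(n),S_n(n)\}=0.\tag{1}$$
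Let $[i]=1+\xi^2+\dots+\xi^{2i-2}$, and define
$$a_1=\frac23,\qquad a_{2i}=-\frac{4[i]-3}{4[i]+1}\,a_{2i-1},\qquad a_{2i+1}=-\frac{4[i+1]-5}{4[i+1]-1}\,a_{2i}.$$
Let $N=1$ if $\delta\ge1/6$. Otherwise let $N$ be the least integer with $\xi^N\le(1-\xi)^2$. For $n\ge N$ put
$$\alpha_n=\sum_{i\ge1}a_{2i}\,\xi^{2in},\qquad \beta_n=\sum_{i\ge1}a_{2i-1}\,\xi^{(2i-1)n}.\tag{2}$$
For $n=N-1,\dots,1$, let $(\alpha_n,\beta_n)$ be the solution of (1). It is unique, and it solves one of four $2\times2$ linear systems. Finally, put $\alpha_0=0$ and let (1) determine $\beta_0$.

**Theorem 1.** *For four experts and every $\delta\in(0,1)$, the following hold.*

1. *The value of the state $x$ is*
$$V(x)=x_1+\frac{F_n(u,v)}{2s},\qquad F_n(u,v)=\xi^u+\alpha_nc_u+\beta_nc_v.$$
*In particular,*
$$R_\delta=\frac1{2sc}\max\Big\{c+\frac s2+c\alpha_1+\beta_1,\ \ 1+s+\alpha_2+\beta_2\Big\}.$$
2. *The numbers $p_i$ in Algorithm 1 are probabilities, and the algorithm is minimax optimal from every state.*
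3. *The following adversary is minimax optimal from every state.*
   - *If $x_1=x_2=x_3>x_4$ and $T_n(0)=0$, play $\{14\}\{2\}\{3\}$.*
   - *If $x_1>x_2=x_3=x_4$ and $T_n(n)=0$, play $\{1\}\{23\}\{24\}\{34\}$.*
   - *If all four experts are tied and $T_0(0)=0$, play $\{1\}\{2\}\{3\}\{4\}$.*
   - *In every other case, play $\{14\}\{23\}$.*

   *The equalities $T_n(0)=T_n(n)=0$ hold for all $n\ge N$.*

For $\delta=1/5$ we have $\xi=1/2$ and $a_3=0$. Then $\alpha_n=-\frac2{15}4^{-n}$ and $\beta_n=\frac23 2^{-n}$ for $n\ge1$, which gives $R_{1/5}=46/45$.

**Main idea behind the analysis.** For any two sequences, the form of $V$ makes the adversary indifferent among $\{13\},\{14\},\{23\},\{24\}$ away from the wall. Condition (1) takes care of $\{1\}$ and $\{12\}$. The main work is to rule out $\{234\}$ and $\{34\}$. A minimum principle reduces this to the two ends of each wall, which we handle by downward induction on the level. Appendix A establishes the inequalities, and Appendix B proves the theorem.

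## 4 Comparison with the comb adversary

Let $R^{\rm comb}_\delta$ be the regret inflicted by playing $\{13\}\{24\}$ at every step.

**Theorem 2.** *For every $\delta\in(0,1)$,*
$$R^{\rm comb}_\delta=\frac1{2(c+1)}\sum_{j\in\mathbb Z}\frac1{\cosh j\theta}<R_\delta.$$
*As $\delta\to0$,*
$$R^{\rm comb}_\delta=\frac{\pi}{4\sqrt{2\delta}}-\frac{11\pi}{96}\sqrt{2\delta}+O(\delta^{3/2}),$$
$$R_\delta-R^{\rm comb}_\delta=\frac8{63}\Big(\frac{35}{32}\Big)^{3/4}(2\delta)^{7/8}+O\Big(\delta\log\frac1\delta\Big).$$

**Main idea behind the analysis.** The deficit is an exact weighted sum of the numbers $S_n(0)$ and $S_n(n)$. The main contribution comes from states with three tied leaders and a fourth expert so far behind that $\xi^{2n}<35\theta/32$. The weight of level $n$ decays like $\xi^{3n/2}$, and this produces the fractional exponent. The proof is in Appendix C.

## Appendix A. The two sequences

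### A.1 Notational conventions

A *wall function* is a linear combination of $c_u$ and $s_u$. A prime denotes $\theta^{-1}d/du$. For $n\ge1$ let $k_n=sc_n/s_n$. Every wall function $H$ satisfies
$$\begin{gathered}H(u\pm1)=cH(u)\pm sH'(u),\qquad H(u)=\frac{H(0)s_{n-u}+H(n)s_u}{s_n},\\ sH'(0)=\frac s{s_n}H(n)-k_nH(0),\qquad sH'(n)=k_nH(n)-\frac s{s_n}H(0).\end{gathered}\tag{3}$$
In particular, (1) implies that $T_n,S_n\ge0$ on $[0,n]$.

The sequence $k_n$ decreases from $k_1=c$ and $k_2=c-\frac1{2c}$ to the limit $s$. We also use
$$c+k_n=\frac{s_{n+1}}{s_n}\ge\frac1\xi,\qquad k_n-k_{n+1}=\frac{s^2}{s_ns_{n+1}},\qquad k_{n+1}-s\le\xi^2(k_n-s),$$
$$\tau:=\frac{c-1}s=\frac{1-\xi}{1+\xi}=\tanh\frac\theta2\le\frac s2.$$
If $\delta\ge1/6$ then $\xi<0.54$. If $\delta<1/6$ then $c<6/5$, and hence
$$\xi>\tfrac12,\qquad c\ge\tfrac32k_n\quad(n\ge2).\tag{4}$$

Throughout, $m=n+2$ and $\omega=s_n/s_m\le\xi^2$. Thus $cs_{n+1}/s_m=(1+\omega)/2$. Put $D_n=\alpha_{n+1}-\alpha_n$, and define the wall functions
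$$\varphi_n(u)=\xi^u+\alpha_nc_u,\qquad Z_n(u)=\varphi_n(u)-\beta_nc_{n-u},$$
$$M_n(u)=-\tfrac s2Z_n'(u)+D_{n-1}c_{u-1}+(c\beta_n-\beta_{n-1})c_{n-u}.$$
The first term of $T_n$ equals $\frac s2Z_n'$. The function $M_n$ will measure what the adversary loses by playing $\{234\}$. Finally, put
$$f_n=\varphi_n(n),\quad y_n=-\varphi_n'(n),\quad w_n=f_n+\beta_n,\quad z_n=f_n-\beta_n,\quad g_n=f_n+\tfrac12z_n,$$
$$h_n=\beta_ns_n,\qquad \zeta_n=\frac{z_n}{s_n},\qquad G_n=\frac{sz_n+(c-1)y_n}{s_n}.$$
The definitions give
$$Z_n(u)=z_nc_{n-u}+y_ns_{n-u},\qquad z_ns_n+y_nc_n=1-h_n,\qquad Z_n(0)=\frac{s_n}{c_n}(1-h_n+\zeta_n),\tag{5}$$
and
$$\begin{aligned}
T_n(n)&=cw_n-\tfrac32sy_n-w_{n+1},&T_n'(n)&=\tfrac s2z_n-D_ns_{n+1}=sg_n-cy_n+y_{n+1},\\
M_n(n)&=cw_n+\tfrac32sy_n-w_{n-1},&M_n'(n)&=D_{n-1}s_{n-1}-\tfrac s2z_n=y_{n-1}-cy_n-sg_n,\\
S_n(n)&=cw_n-sy_n-F_m(n,0),&S_n'(n)&=sz_n-cy_n-\varphi_m'(n),
\end{aligned}\tag{6}$$
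where $F_m(n,0)=(1+\frac{s^2}2)w_m+s^2g_m+2scy_m$.

### A.2 The construction

**Lemma 1.** *For $n\ge N$, the series (2) satisfy $T_n\equiv0$, and $S_n>0$ on $[0,n]$.*

*Proof.* Let $E_j=\xi^{jn-u}$ for even $j$, and $E_j=\xi^{(j-1)n+u}$ for odd $j$. Substitute a series of the form (2) into $4T_n(u)/s$. The coefficients of $E_1$, $E_{2i}$ and $E_{2i+1}$ are
$$3a_1-2,\qquad(4[i]+1)a_{2i}+(4[i]-3)a_{2i-1},\qquad(4[i+1]-1)a_{2i+1}+(4[i+1]-5)a_{2i}.$$
All of them vanish. Likewise $2S_n(u)=\sum_j\gamma_jE_j$, where
$$\gamma_1=a_1(\xi^{-1}-\xi^2)-2(1-\xi),\qquad\gamma_j=a_j(\xi^{-1}-\xi^{2j})+a_{j-1}(\xi-\xi^{2j-2}).\tag{7}$$
Since $a_2=-\frac2{15}$, we get $\xi\gamma_1=\frac23(1-\xi)^3$ and $\xi(\gamma_1+\gamma_2)=\frac2{15}(1-\xi)^4(4+\xi)$. In particular $\gamma_2<0$.

The sequence $|a_j|$ is nonincreasing, and $|a_3|=\frac2{15}b$ with $b=|4\xi^2-1|/(4\xi^2+3)\le\frac37$. Hence $\xi|\gamma_3|\le\frac2{15}(b+\xi^2)$, and $\xi|\gamma_j|\le\frac2{15}b(1+\xi^2)$ for $j\ge4$. Let $q=\xi^{2n}$. On $[0,n]$ we have $E_{2i-1},E_{2i}\le q^{i-1}\xi^u$, so
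$$15\,\xi^{1-u}S_n(u)\ge(1-\xi)^4(4+\xi)-\Big[\xi^2q+\frac{2b(1+\xi^2)q}{1-q}\Big].$$
If $\delta<1/6$, then $q\le(1-\xi)^4\le\frac1{16}$ and the bracket is less than $3q$. If $\delta\ge1/6$, then $q\le\xi^2<0.3$ and $b\xi^2\le\frac1{48}$. In this case the bracket is less than $0.17$, while the first term exceeds $0.2$. ∎

Fix the levels above $n$. For $n\ge1$, let $(\alpha_n^T,\beta_n^T)$ be the pair that makes $T_n\equiv0$. For $n\ge0$, let $(\alpha_n^S,\beta_n^S)$ be the pair that makes $S_n\equiv0$. Solving $S_n'(n+1)=S_n'(-1)=0$ gives
$$\begin{aligned}\alpha_n^S&=\alpha_m-G_m=c\alpha_m-\frac{sz_m+(c-1)\xi^m}{s_m},\\ \beta_n^S&=c\beta_m+\frac{sZ_m(0)+c-1}{s_m}=\frac{\beta_ms_{n+1}+s\alpha_m+\xi^{-1}-1}{s_m}.\end{aligned}\tag{8}$$

**Lemma 2.** *For $n\ge1$, system (1) has a unique solution. Each of its coordinates lies between the corresponding coordinates of $(\alpha_n^T,\beta_n^T)$ and $(\alpha_n^S,\beta_n^S)$, and the same is true of $\zeta_n$. If $S_n(n)=0$, then $\alpha_n\le\alpha_n^S$.*

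*Proof.* The coefficients of $(\alpha_n,\beta_n)$ in $T_n(0)$, $S_n(0)$, $T_n(n)$ and $S_n(n)$ are, respectively,
$$(c,\ cc_n+\tfrac s2s_n),\qquad(c,\ c_{n+1}),\qquad(c_{n+1}+\tfrac s2s_n,\ c),\qquad(c_{n+1},\ c).$$
In each pair, $c$ is the strictly smaller entry. So the first equation of (1) expresses $\beta_n$ as a contraction of $\alpha_n$, and the second expresses $\alpha_n$ as a contraction of $\beta_n$. This gives existence and uniqueness.

Let $X\in\{T,S\}$. If $X_n(n)=0\le X_n(0)$, the same coefficients give $\alpha_n\le\alpha_n^X$ and $\beta_n\ge\beta_n^X$. If $X_n(0)=0\le X_n(n)$, both inequalities are reversed. By (1), each situation occurs for some $X$. Finally, $\zeta_n$ increases with $\alpha_n$ and decreases with $\beta_n$. ∎

### A.3 Identities

Define
$$\varepsilon_n=\tfrac{c-1}2\big(1-\xi-(c-1)\alpha_n+\beta_n(c_n-c_{n-1})\big),\qquad Q_n=\tfrac{s^2}4(3\beta_nc_n-1-\alpha_n),$$
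and let $K_n(u)=(\alpha_n-\alpha_n^S)c_u+(\beta_n-\beta_n^S)c_{n-u}$. Since $K_n(-1)=S_n(0)$ and $K_n(n+1)=S_n(n)$, we have
$$K_n(u)=\frac{S_n(0)s_{n+1-u}+S_n(n)s_{u+1}}{s_m}.\tag{9}$$

**Lemma 3.** *The following hold for arbitrary sequences and $n\ge1$. At the end $u=0$,*
$$M_n(0)+S_{n-1}(0)=T_n(1)+2s^2D_n+\varepsilon_n,\tag{10}$$
$$Q_n=M_{n+1}(1)+\tfrac12\big(T_n(1)+cT_n(0)\big)+2s^2D_n,\tag{11}$$
$$Q_n=cM_n(0)-\tfrac s2M_n'(0)+T_{n-1}(-1)-2s^2D_{n-1}.\tag{12}$$
*At the end $u=n$, with $L_n=M_n(n+1)+S_{n-1}(n-1)$,*
$$cM_n(n)+\tfrac32sM_n'(n)+T_{n-1}(n-1)=M_{n+1}(n+1)+cT_n(n)-\tfrac32sT_n'(n),\tag{13}$$
$$\begin{aligned}L_n={}&\tfrac{(c-1)^2}6(4w_n+w_{n+1})+\tfrac{c+2}3T_n(n)-sT_n'(n)\\&+sM_{n+1}'(n+1)-\tfrac23(c-1)M_{n+1}(n+1),\end{aligned}\tag{14}$$
$$\begin{aligned}L_n={}&\frac s{s_n}\Big(1+\frac\omega2\Big)S_n(0)+\Big(c-k_n-\frac{k_m}2\Big)S_n(n)\\&+\frac{2sM_m(2)+s_{n-1}M_m(m)+s^4\zeta_m}{s_{n+1}}-\frac{s^2(c-1)}{s_m}.\end{aligned}\tag{15}$$
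*Moreover, for all $n\ge0$,*
$$T_n(0)=M_m(2)+\tfrac{3+\omega}4S_n(0)+\tfrac{cs}{2s_m}S_n(n)-e_n,\tag{16}$$
$$T_n(n)=M_m(m)+\tfrac32S_n(n)-\tfrac c2K_n(n)-e_n^*,\tag{17}$$
*where*
$$\begin{aligned}e_n&=\tfrac12s(c-1)\omega(1+h_m)-cs^3\zeta_m+(c-1)^2J_m,\\ J_m&=\varphi_m(1)+\tfrac12c_2Z_m(0)-sc(1-h_m),\\ e_n^*&=(c-1)^2\varphi_m(n+1)+\tfrac12\omega s\big(sz_m+(c-1)y_m\big)-(c-1)z_m.\end{aligned}$$

*Proof.* Both sides of (10) expand to
$$c-1-\tfrac s2+c\alpha_n-\alpha_{n+1}+(cc_n-\tfrac s2s_n)\beta_n-c_{n-1}\beta_{n+1}.$$
In (11), substitute $\alpha_{n+1}=\alpha_n+D_n$. The coefficient of $D_n$ on the right is $1+\frac32s^2-\frac12(c_2+c^2)=0$. The coefficient of $\beta_{n+1}$ is $\frac12(cc_n-ss_n-c_{n-1})=0$. The remaining terms sum to $Q_n$. In (12), substitute $\alpha_{n-1}=\alpha_n-D_{n-1}$; then $D_{n-1}$ and $\beta_{n-1}$ cancel in the same way.

By (6), both sides of (13) equal $s^2(w_n-\frac32g_n)$. Both sides of (14) equal
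$$\Phi-F_{n+1}(n-1,0),\qquad\text{where }\Phi=c^2w_n+\tfrac12scy_n-s^2g_n.$$

For (15), use (5) together with $2sc_n+s_{n-1}=s_{n+1}$ and $2sc+s_{n-1}c_{n+1}=s_{n+1}c_{n-1}$. These give
$$\frac{2sM_m(2)+s_{n-1}M_m(m)}{s_{n+1}}=\frac s2y_m+\frac{s^2s_n}{s_{n+1}}z_m+\varphi_m(n-1)+c\beta_m-F_{n+1}(n-1,0).$$
By (6),
$$\Phi=cS_n(n)-\tfrac s2S_n'(n)-s\varphi_n'(n+1)+cF_m(n,0)-\tfrac s2\varphi_m'(n).$$
Substitute $\alpha_n=\alpha_m-G_m+S_n'(n+1)/s_m$ in $\varphi_n'$. Then $L_n$ minus the fraction above equals
$$\Big[cS_n(n)-\frac s2S_n'(n)-\frac{ss_{n+1}}{s_m}S_n'(n+1)\Big]+\Big[ss_{n+1}G_m+s(c-1)\varphi_m'(n+1)-\frac{s^2s_n}{s_{n+1}}z_m\Big].$$
The first bracket is the first line of (15), by (3) and $2ss_{n+1}c_{n+1}=(k_n+k_m)s_ns_m$. The second bracket is $s^4\zeta_m/s_{n+1}-s^2(c-1)/s_m$, because $s_{n+1}^2-s_ns_m=s^2$ and $y_ms_{n+1}+\varphi_m'(n+1)s_m=-s$.

For (16) and (17), note that $T_n(u)-M_m(u+2)$ does not involve level $n+1$. Passing from $(\alpha_n^S,\beta_n^S)$ to $(\alpha_n,\beta_n)$ increases it by $\frac12(S_n(0)+cK_n(0))$ at $u=0$, and by $\frac32S_n(n)-\frac c2K_n(n)$ at $u=n$. By (9), we may therefore assume $S_n\equiv0$. Then (8) gives
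$$\begin{aligned}M_m(2)-T_n(0)={}&\tfrac s2(1+\xi^2)+\xi-1+(c-1-s^2c)\alpha_m+(c-1)\beta_mc_n\\&+\tfrac12\omega s\big(sZ_m(0)+(c-1)(1+h_m)\big).\end{aligned}$$
This becomes $e_n$ after the substitutions
$$\beta_mc_n=c_2\big(1+\alpha_m-Z_m(0)\big)-s_2h_m,\qquad\omega Z_m(0)=c_2Z_m(0)-s_2(1-h_m+\zeta_m).$$
Similarly, by (6),
$$M_m(m)-T_n(n)=cw_m+\tfrac32sy_m+\tfrac s2y_n-F_m(n,0).$$
This becomes $e_n^*$ after substituting $y_n=c_2y_m+s_2f_m+G_ms_n$ and $\varphi_m(n+1)=cf_m+sy_m$. ∎

### A.4 Inequalities

From now on the sequences are those of Section 3.

**Lemma 4.** *For every $n\ge1$:*

- *(i) $\alpha_n\le0$, $\ 0\le h_n\le\frac13$, and $\zeta_n\ge\frac8{15}\xi^{2n}$;*
- *(ii) $D_n\ge0$, and also $D_n\le G_{n+1}$ if $\delta<1/6$;*
- *(iii) $M_{n+1}\ge0$ on $[0,n+1]$.*

We first record some consequences of (i). It gives $0\le\beta_n\le f_n\le\xi^n\le y_n$, so $\varphi_n\ge Z_n\ge0$ on $[0,n]$ by (5). At a level $m\ge2$ it gives $\frac{s_2}{c_2}(1-h_m)\le Z_m(0)\le1-h_m$, and therefore
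$$0\le J_m\le\xi+\xi^2/2.\tag{18}$$
Also, $h_n\le\frac13$ and $\zeta_n\ge0$ alone imply, by (5),
$$y_n/s_n\ge\tfrac83\xi^{2n}-\zeta_n.\tag{19}$$

*Proof of Lemma 4.* We check large $n$ and then use downward induction.

**Large $n$.** Let $q=\xi^{2n}$. Since $T_n\equiv0$, (6) gives $sz_n=2D_ns_{n+1}$. From (2),
$$\alpha_n\sim-\tfrac2{15}q,\qquad D_n\sim\tfrac2{15}(1-\xi^2)q,\qquad h_n=\tfrac13-\tfrac12(a_1-a_3)q+O(q^2),$$
$$\zeta_n=\tfrac8{15}q\Big[1+\big(1-\xi^2-\tfrac{15}2(1+\xi^2)a_4\big)q+O(q^2)\Big].$$
The coefficient of $q$ in the bracket is positive, because $a_4\le0$ if $\xi\ge\frac12$, and $a_4\le\frac2{45}$ otherwise. This proves (i) and $D_n\ge0$. The bound $D_n\le G_{n+1}$ follows from (20) below, which uses only (i) at level $n+1$.

The definitions give
$$M_{n+1}(u)+T_n(u)=\tfrac s2\big(\beta_{n+1}s_{n+1-u}-\beta_ns_{n-u}-5D_ns_u\big).$$
Thus $M_{n+1}(0)=\frac s2(h_{n+1}-h_n)>0$. Using $(5+4\xi^2)a_4=-(1+4\xi^2)a_3$, we also get
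$$M_{n+1}(n+1)=\tfrac{s^2}2\xi^{3n+2}\big(\tfrac23-4a_3+a_4\big)+O(\xi^{5n}).$$
This is positive for large $n$, since $|a_4|\le|a_3|\le\frac2{35}$.

**Inductive step for (i) and (ii).** Assume the lemma for all indices above $n$. By Lemma 2, it suffices to prove (i) and (ii) with $(\alpha_n,\beta_n)$ replaced by each of the pairs $(\alpha_n^T,\beta_n^T)$ and $(\alpha_n^S,\beta_n^S)$. If $\delta\ge1/6$, only the first pair is needed, by Lemma 1.

*The pair $(\alpha_n^T,\beta_n^T)$.* Use $T_n(n)=T_n'(n)=0$ in (6), together with $f_{n+1}=cf_n-sy_n+D_nc_{n+1}$. We obtain
$$z_{n+1}+\frac s2y_n=\frac{2s_{n+2}}sD_n=(c+k_{n+1})z_n.$$
Now substitute $y_n=cy_{n+1}+sf_{n+1}+D_ns_n$. The resulting coefficient of $D_n$ is $2s_{n+2}/s-ss_n/2\ge2cs_{n+1}/s$. Since $0\le f_{n+1}\le y_{n+1}$, it follows that
$$0\le D_n\le\frac s{2cs_{n+1}}\Big(z_{n+1}+\frac{s}{2\xi}y_{n+1}\Big).\tag{20}$$
If $\xi>\frac12$, then $c+1\le4c\xi$. Hence $s^2/(4c\xi)\le c-1$ and $D_n\le G_{n+1}$. This proves (ii), and also $\alpha_n\le0\le\zeta_n$.

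The equation $T_n(n)=0$ reads $c\beta_n=\beta_{n+1}+\frac s2y_n+D_nc_{n+1}$, so $\beta_n\ge0$. The equation $T_n'(-1)=0$ reads
$$\beta_n\big(cs_{n+1}+\tfrac s2c_{n+1}\big)=\tfrac s2(\xi^{-1}+c\alpha_n)+h_{n+1}.$$
Therefore $(c+\frac s2)h_n\le\frac s2+\frac\xi3=\frac13(c+\frac s2)$. Now (19) applies and gives
$$\big(c+k_{n+1}+\tfrac s2\big)\zeta_n\ge\tfrac8{15}\xi^{2n}\big(\xi^2(c+k_n)+\tfrac52s\big).$$
The bound on $\zeta_n$ follows from $\xi^2(c+s)+2s=c+s$ and $\xi^2(k_n-s)\ge k_{n+1}-s$.

*The pair $(\alpha_n^S,\beta_n^S)$, for $\delta<1/6$.* Here $D_n=G_m-D_{n+1}\ge0$, so $\alpha_n\le0$. By (8),
$$0\le h_n\le\xi^2\big(\tfrac\xi3+\xi^{-1}-1\big)=\tfrac13\big(1-(1-\xi)^3\big).$$
The equation $S_n'(n)=0$ reads $\zeta_n=\zeta_m+\tau(y_n/s_n+y_m/s_m)$. Thus $\zeta_n\ge0$, and (19) gives
$$(1+\tau)\zeta_n\ge\tfrac8{15}\xi^{2n}\big((1-\tau)\xi^4+5\tau(1+\xi^4)\big).$$
The last factor is at least $1+\tau$, because $4\tanh\frac\theta2\ge\tanh2\theta$. This proves (i).

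Let $j=n+1$. The remaining claim $D_n\le G_j$ says that $G_j+D_j-G_{j+1}\ge0$. By (6), the inequality $M_{j+1}(j+1)\ge0$ is equivalent to
$$z_j\ge cz_{j+1}+\tfrac s2y_{j+1}-2D_jc_j.$$
Hence $G_j\ge s\zeta_j\ge(c+k_j)G_{j+1}-2k_jD_j$. Since $G_{j+1}\ge D_j\ge0$, we conclude that $G_j+D_j-G_{j+1}\ge(c-k_j)D_j\ge0$.

**Inductive step for (iii).** We shift the index by one. Let $n\ge2$, assume (i) and (ii) at all levels from $n-1$ upward, and assume $M_j\ge0$ on $[0,j]$ for $j>n$. We must show that $A=M_n(0)$ and $B=M_n(n)$ are nonnegative.

If $S_{n-1}(0)=0$, then (10) gives
$$A\ge\varepsilon_n\ge\tfrac12(c-1)(1-\xi).\tag{21}$$
Otherwise $T_{n-1}(0)=0$, so $T_{n-1}(-1)=-T_{n-1}(1)\le0$. Then (12) and (11) give
$$\Big(c+\frac{k_n}2\Big)A-\frac s{2s_n}B\ \ge\ Q_n+2s^2D_{n-1}\ \ge\ M_{n+1}(1)+2s^2(D_{n-1}+D_n).\tag{22}$$
In both cases $A\ge\min\{B,0\}$. It therefore suffices to derive a contradiction from $B<0$.

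*Case 1: $T_{n-1}(n-1)=0$.* By (3), identity (13) becomes
$$\big(c+\tfrac32k_n\big)B-\frac{3s}{2s_n}A=M_{n+1}(n+1)+\big(c-\tfrac32k_n\big)T_n(n)+\frac{3s}{2s_n}T_n(0).$$
The left side is negative, because $A\ge B$. The right side is nonnegative, by (4) if $\delta<1/6$ and by $T_n\equiv0$ otherwise. This is a contradiction.

*Case 2: $T_{n-1}(n-1)>0$.* Then $\delta<1/6$ and $S_{n-1}(n-1)=0$. Hence $\frac{s_n}sL_n=\frac{s_{n+1}}sB-A$.

Let $\kappa=s_n/(cs_{n+1})\le\xi/c$. Multiply (15) by $s_n/s$ and subtract $\kappa$ times (16). On the right, the terms in $\zeta_m$ cancel, and $S_n(0)$, $M_m(2)$ and $M_m(m)$ have nonnegative coefficients. The coefficient of $S_n(n)$ is $\frac{s_n}s(c-k_n-\frac12k_{n+1})$, which is nonnegative by (4). Using $T_n(0),h_m,J_m\ge0$, we obtain
$$\frac{s_{n+1}}sB-A\ge-s(c-1)\omega\Big(1-\frac\kappa2\Big)=-\frac12s(c-1)\kappa.$$
Consequently
$$A<\tfrac12s(c-1)\kappa\le\tfrac12(c-1)(1-\xi).\tag{23}$$
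So (21) fails, and (22) holds.

Next we use (14). From $T_j(j)\ge0$ we have $cw_j\ge w_{j+1}+\frac32s\xi^j$ for $j\ge n$. Iterating gives $w_n\ge\frac32\xi^n$. Expand the derivatives in (14) by (3). The coefficients of $T_n(0)$, $T_n(n)$ and $M_{n+1}(n+1)$ are nonnegative. Since $M_{n+1}(1)\ge\frac{s_n}{s_{n+1}}M_{n+1}(0)$, we get
$$\frac{s_{n+1}}sB-A\ge\frac{s_n}s(c-1)^2\xi^n-M_{n+1}(1).$$
Add (22) to this. Lemma 2 gives $D_{n-1}+D_n\ge G_{n+1}\ge(c-1)\xi^{n+1}/s_{n+1}$. The term in $B$ is negative, so
$$\Big(c-1+\frac{k_n}2\Big)A>\frac{s_n}s(c-1)^2\xi^n+\frac{2s^2(c-1)\xi^{n+1}}{s_{n+1}}.$$
Insert the first bound in (23) and multiply by $s_{n+1}/(s(c-1))$:
$$\frac{(c-1)s_n+\frac s2c_n}{2c}>\frac{s_ns_{n+1}\xi^n}{c+1}+2s\xi^{n+1}\ge\frac{ss_n}{c+1}+s\xi^n.$$
But $c_n=s_n+\xi^n$ and $c-1\le s/2$, so the left side is at most $(ss_n+s\xi^n)/(2c)$. This is a contradiction. ∎

By (11), Lemma 4 implies $Q_n\ge0$ for all $n\ge1$. We need three more inequalities.

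**Lemma 5.**

- *(a) $\beta_n\ge\beta_{n+1}$ for $n\ge1$.*
- *(b) $M_1(1)\ge0$.*
- *(c) $S_n(0)+\frac{s_{n+1}}sS_n(n)\le2s(c-1)$ for $n\ge0$.*

*Proof.* (a) The inequality $T_n(n)\ge0$ gives $c\beta_n\ge\beta_{n+1}+\frac s2\xi^n$. Also $(c-1)\beta_{n+1}\le s\tau\xi^{n+1}\le\frac s2\xi^n$.

(b) By (3) and (6),
$$M_1(0)=cM_1(1)+\tfrac12s^2z_1,\qquad T_1(0)=c\big(T_1(1)+2s^2D_1\big)-\tfrac12s^2z_1.$$
In particular $T_1(1)+2s^2D_1\ge s^2z_1/(2c)$. If $S_0(0)=0$, then (10) gives
$$cM_1(1)\ge\tfrac{c-1}2\big(1-\xi-s^2z_1/c\big).$$
This is nonnegative, since $s^2z_1/c\le s\xi\le1-\xi$.

Otherwise $T_0(0)=0$, that is, $cw_0=w_1+\frac32s$. With $sf_1+cy_1=1$, this gives $cM_1(1)=\frac12s^2(2\beta_1-f_1)$. By (11), $Q_1\ge s^2z_1/(4c)$. This rearranges to $4\beta_1-2f_1\ge s(1-3h_1)\ge0$.

(c) We first show that $S_n(0)\le\frac23s(c-1)$. We may assume $T_n(0)=0$, so that (16) gives $\frac{3+\omega}4S_n(0)\le e_n$. By (18), $\tau J_m\le\xi(1-\xi)\le\frac12(1-\omega)$. Hence
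$$e_n\le s(c-1)\Big(\frac23\omega+\frac{1-\omega}2\Big)=s(c-1)\frac{3+\omega}6,$$
and the bound follows. This proves (c) if $n=0$ or $S_n(n)=0$.

Now suppose $n\ge1$ and $T_n(n)=0$. By (5), the inequality $Q_m\ge0$ is equivalent to
$$y_m(2c_m^2+s_m^2)\le c_m(2-3\zeta_ms_m^2).$$
We have $8c_m^2+7s_m^2\ge\frac{15}4\xi^{-2m}$, so Lemma 4(i) gives $2\le\zeta_m(8c_m^2+7s_m^2)$. Together these yield $y_m\le4\zeta_mc_m$. Also
$$\frac1\omega=c_2+s_2\frac{c_n}{s_n}\ge\frac{c+1}2+2s\frac{c_m}{s_m}.$$
It follows that
$$e_n^*\le(c-1)^2\xi^{n+1}+\tfrac12\omega s(c-1)(y_m-4\zeta_mc_m)\le\frac{(c-1)^2}{2s_{n+1}}.$$
Let $\Lambda$ be the left side of (c), so that $K_n(n)=s\Lambda/s_m$. Multiplying (17) by $2s_{n+1}/s$ gives
$$3\big(\Lambda-S_n(0)\big)-\tfrac{1+\omega}2\Lambda\le(c-1)^2/s\le s(c-1).$$
Thus $2\Lambda\le3S_n(0)+s(c-1)\le3s(c-1)$. ∎

## Appendix B. Proof of Theorem 1

Let $\Delta_n$ be the real triangle $u,v\ge0$, $u+v\le n$.

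**Lemma 6.** *Let $H(u,v)=A_1c_u+A_2s_u+A_3c_v+A_4s_v$ with $A_2,A_4\le0$. If $H(n,0)\ge0$ and $H(0,n)\ge0$, then $H\ge0$ on $\Delta_n$.*

*Proof.* Along a line of slope $\pm1$ we have $d^2H/du^2=\theta^2H$. So $H$ is strictly concave along such a line wherever it is negative. A negative minimum therefore lies neither in the interior of $\Delta_n$ nor on its hypotenuse. By symmetry, suppose it lies at $(0,v)$ with $0\le v<n$. Minimality and $A_2,A_4\le0$ force both partial derivatives to vanish there. Then $H$ decreases in the direction $(1,1)$, a contradiction. ∎

Extend the function $V$ of Theorem 1 symmetrically to $\mathbb Z^4$. With $p(I)=\sum_{i\in I}p_i$, define the *slack* of the action $I$ at the state $x$ by
$$\sigma_I=cF_n(u,v)-2s\big(V(x+\mathbf 1_I)-x_1-p(I)\big).$$
The inequality $\sigma_I\ge0$ is equivalent to
$$V(x)\ge\delta\max_ix_i+(1-\delta)\big(V(x+\mathbf 1_I)-p(I)\big).\tag{24}$$
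We show that all slacks are nonnegative and that our adversary uses only actions with zero slack.

**The slacks.** For $n\ge1$ put
$$\psi(u,v)=-s\mu=\frac s{2s_n}\big(z_nc_u-Z_n(0)c_v\big).$$
By (3), $\psi=\frac s2Z_n'(u)$ on the wall, and this gives $p_2=p_3$ there. Clearly $p_1=p_2$ if $u=0$, and $p_3=p_4$ if $v=0$. So exchanging tied experts does not change a slack, and it suffices to consider actions for which $x+\mathbf 1_I$ is still sorted.

If such an action changes $(n,u,v)$ by $(\dot n,\dot u,\dot v)$, then
$$\sigma_I=cF_n(u,v)-F_{n+\dot n}(u+\dot u,v+\dot v)+\psi\,\dot n+s\varphi_n'(u)\,\dot u+s\beta_ns_v\,\dot v.$$
This yields the following table. The upper sign belongs to the first action in a row.

| $I$ | $\sigma_I(u,v)$ |
|---|---|
| $13,\ 14,\ 23,\ 24$ | $0$ |
| $\emptyset,\ 1234$ | $(c-1)F_n(u,v)$ |
| $1,\ 2$ | $\psi-D_nc_{u\pm1}+(c\beta_n-\beta_{n+1})c_v$ |
| $134,\ 234$ | $-\psi+D_{n-1}c_{u\pm1}+(c\beta_n-\beta_{n-1})c_v$ |
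| $123,\ 124$ | $\psi+(c-1)\varphi_n(u)-D_nc_u+(\beta_n-\beta_{n+1})c_{v\pm1}$ |
| $3,\ 4$ | $-\psi+(c-1)\varphi_n(u)+D_{n-1}c_u+(\beta_n-\beta_{n-1})c_{v\pm1}$ |
| $12,\ 34$ | $\pm2\psi+cF_n(u,v)-F_{n\pm2}(u,v)$ |

We regard these entries as functions of real $(u,v)$. The actions $3$, $34$ and $134$ need checking only when $u+v\le n-2$. The action $4$ needs checking only when $v\ge1$, and $234$ only when $u\ge1$. In each use of Lemma 6 below, the sign condition follows from $\xi^u=c_u-s_u$, Lemma 4(ii) and Lemma 5(a).

*Actions $\emptyset$ and $1234$.* We have $F_n(u,v)\ge\varphi_n(u)\ge0$.

*Actions $1$, $2$ and $12$.* On the wall, $\sigma_1=T_n$ and $\sigma_{12}=S_n$. Both are nonnegative on $\Delta_n$ by (1) and Lemma 6. Also $\sigma_2\ge\sigma_1$.

*Actions $234$ and $134$.* On the wall, $\sigma_{234}=M_n$. For $n\ge2$, Lemmas 4 and 6 give $\sigma_{134}\ge\sigma_{234}\ge0$ on $\Delta_n$. For $n=1$ only $\sigma_{234}(1,0)$ is needed, and Lemma 5(b) applies.

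*Actions $124$ and $123$.* Expanding shows that $\sigma_{124}(0,n)$ equals the common value of the two sides of (10), which is nonnegative. At the other end,
$$\sigma_{124}(n,0)=T_n(n)+(c-1)(z_n+\beta_n-\beta_{n+1})+D_n(c_{n+1}-c_n)\ge0.$$
By Lemma 6, $\sigma_{123}\ge\sigma_{124}\ge0$ on $\Delta_n$.

*Actions $3$ and $4$.* Let $\bar v=v+1$ for $I=3$, and $\bar v=v-1$ for $I=4$. In the required range, $(u+1,\bar v)\in\Delta_n$. The table gives
$$\begin{aligned}\sigma_I(u,v)-\sigma_{234}(u+1,\bar v)&=(c-1)\big(\varphi_n(u)-\beta_nc_{\bar v}\big)+\psi(u+1,\bar v)-\psi(u,v)\\&\ge\frac{Z_n(0)}{s_n}\Big((c-1)s_{n-u}-\frac s2(c_{\bar v}-c_v)\Big).\end{aligned}$$
Here we used $\varphi_n(u)-\beta_nc_{\bar v}\ge Z_n(u)\ge Z_n(0)s_{n-u}/s_n$. The last expression is clearly nonnegative for $I=4$. For $I=3$, use $s(c_{v+1}-c_v)=(c-1)(s_{v+1}+s_v)\le2(c-1)s_{n-u}$.

*Action $34$.* Write the current level as $m=n+2$, so that the required range is $\Delta_n$. For $u+v=n$, (8) gives
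$$\sigma_{34}=(c-1)\Big(\xi^u+\frac{\xi^mc_u-c_v}{s_m}\Big)-K_n(u)=\frac{2s(c-1)s_{v+1}}{s_m}-K_n(u).$$
This is nonnegative by (9) and Lemma 5(c), since $s_{u+1}/s_{v+1}\le s_{n+1}/s$. Lemma 6 extends the inequality to $\Delta_n$.

*Level $0$.* Here $p$ is uniform. Directly from the definition,
$$\sigma_1=T_0(0),\qquad\sigma_{12}=S_0(0),\qquad\sigma_{123}=T_0(0)+(c-1)(1+\alpha_1-\beta_1).$$
These are nonnegative by (1) and $Z_1(0)\ge0$. Finally, $\sigma_1\ge0$ implies $F_0(0,0)>0$, which handles $\emptyset$ and $1234$.

**The adversary's actions have zero slack.** If no three experts are tied, then $14$ and $23$ are equivalent to actions in the first row of the table. The other states are as follows.

- If $x_1=x_2=x_3>x_4$, then $14$ has slack $0$. The actions $2$ and $3$ have slack $T_n(0)$, and $23$ has slack $S_n(0)$.
- If $x_1>x_2=x_3=x_4$, then $23$, $24$ and $34$ have slack $0$. The action $1$ has slack $T_n(n)$, and $14$ has slack $S_n(n)$.
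- If all four are tied, then singletons have slack $T_0(0)$ and pairs have slack $S_0(0)$.

By (1), the move prescribed in Theorem 1 uses only actions with zero slack.

**Conclusion.** By (2), $V(x)-\max_ix_i$ is bounded. We may therefore iterate (24) along the game, and the discounted remainder tends to zero.

Since $\sum_ip_i=1$, the expectation of $p(I)$ under a balanced move is the common expected gain of the experts, whatever the signs of the $p_i$. Hence every balanced adversary started at $x$ earns at most $V(x)$. The adversary of Theorem 1 earns exactly $V(x)$, against every algorithm.

Thus $V(x)$ is the maximum payoff over all balanced laws of the gain sequence. For each fixed law the payoff is nondecreasing in $x$, so $V$ is nondecreasing. For each $i$, the prescribed move contains an action $I\not\ni i$ with zero slack. Comparing (24) for $I$ and for $I\cup\{i\}$ gives
$$p_i\ge V(x+\mathbf 1_{I\cup\{i\}})-V(x+\mathbf 1_I)\ge0.$$
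So $p$ is a probability vector, and by (24) Algorithm 1 concedes at most $V(x)$ to any adversary. The formula for $R_\delta=V(0)$ is (1) at $n=0$. The last assertion of the theorem is Lemma 1. ∎

## Appendix C. Proof of Theorem 2

**The value of the comb.** Let $b_j=(c-1)/(s_{j-1/2}\,s_{j+1/2})$. For all $n\ge0$, define $\bar\alpha_n,\bar\beta_n$ by (2) with $a_j$ replaced by $(-1)^{j-1}b_j$. Let $\bar F_n$ be the corresponding function. All the coefficients (7) vanish, so $S_n\equiv0$ for these sequences.

The slack formulas of Appendix B hold for any sequences. At every state, each of the actions $13$ and $24$ has slack either $0$ or $S_n(u)$. Iterating (24) with equality therefore gives $R^{\rm comb}_\delta=\bar F_0(0,0)/(2s)$.

For any sequences,
$$S_n(0)+S_n(n)=(\alpha_n+\beta_n)(c+c_{n+1})-(\alpha_m+\beta_m)(1+c_n)-(1-\xi)(1+\xi^n).$$
Take $n=2j$ and divide by $2c_j^2c_{j+1}$. This gives
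$$\frac{F_{2j}(0,0)}{c_j}-\frac{F_{2j+2}(0,0)}{c_{j+1}}=\tau\Big(\frac1{c_j}+\frac1{c_{j+1}}\Big)+\frac{S_{2j}(0)+S_{2j}(2j)}{2c_j^2c_{j+1}}.$$
Sum over $j\ge0$. For the barred sequences we obtain the stated formula for $R_\delta^{\rm comb}$. For the optimal sequences we obtain
$$R_\delta-R^{\rm comb}_\delta=\frac1{4s}\sum_{j\ge0}\frac{S_{2j}(0)+S_{2j}(2j)}{c_j^2c_{j+1}},\tag{25}$$
which is positive by Lemma 1.

Poisson summation gives $\sum_{j\in\mathbb Z}1/c_j=\frac\pi\theta\big(1+O(e^{-\pi^2/\theta})\big)$. The expansion of $R_\delta^{\rm comb}$ now follows from $\theta=\sqrt{2\delta}\,\big(1+\frac5{12}\delta+O(\delta^2)\big)$ and $c=1+\delta+O(\delta^2)$.

It remains to estimate (25). From now on $\theta\to0$, all implied constants are absolute, and $q=\xi^{2n}$. By Lemma 5(c), for $n\ge1$,
$$S_0(0)=O(\theta^3),\qquad S_n(0)=O(\theta^3),\qquad S_n(n)=O(\theta^3k_n).\tag{26}$$

**Comparing the two solutions.** Let $H_n=F_n-\bar F_n$ and $\eta_n=\max\{|H_n(0,n)|,|H_n(n,0)|\}$. Apply Lemma 6 to $\eta_n(c_u+c_v)/(1+c_n)\pm H_n$. It shows that $|H_n|\le\eta_n$ on $\Delta_n$.

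The wall function $H_n(u,n-u)$ equals $S_n(0)+H_m(0,n)$ at $u=-1$, and $S_n(n)+H_m(n,0)$ at $u=n+1$. Interpolating between these points gives
$$\eta_n\le\frac{s+s_{n+1}}{s_m}\big(\eta_m+O(\theta^3)\big)=\frac{c_{n/2}}{c_{m/2}}\big(\eta_m+O(\theta^3)\big).$$
For fixed $\theta$ the sequence $\eta_n$ is bounded, and $c_t/c_{t+i}\le2\xi^i$. Iteration therefore gives $\eta_n=O(\theta^2)$. For $n\ge1$ it follows that $|\alpha_n-\bar\alpha_n|$ and $|\beta_n-\bar\beta_n|$ are $O(\theta^2c_n/s_n^2)$.

We have $0<b_j\le2/(4j^2-1)$, and the difference is $O(\theta^2)$ for $j\le3$. Moreover,
$$3\bar\beta_nc_n-1-\bar\alpha_n=\tfrac32b_1-1+\sum_{i\ge1}\big(\tfrac32b_{2i-1}+b_{2i}+\tfrac32b_{2i+1}\big)q^i.$$
Consequently
$$Q_n/\theta^2=\tfrac{32}{105}q+\rho_n+O(k_n^2),\qquad\text{where }0\le\rho_n=O(q^2).\tag{27}$$
Similarly, $h_n=\frac13+O(\theta)$ when $q\le2\theta$. Finally, $0\le F_n(0,n)\le2$ for $n\ge1$, so
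$$\varepsilon_n=\tfrac{c-1}2\big(s(1+h_n)-(c-1)F_n(0,n)\big)=\tfrac14\theta^3(1+h_n)+O(\theta^4).\tag{28}$$

**The loss with three tied leaders.** We claim that, for $n\ge1$,
$$S_n(0)=\theta^2\Big(\frac\theta3-\frac{32}{105}q\Big)_++O(\theta^3k_n).\tag{29}$$

For the upper bound we may assume $T_n(0)=0$. By (18) and (28), $e_n\le\omega\varepsilon_m+O(\theta^4)$. By (3), $M_m(2)\ge\omega M_m(0)$. So (16) gives
$$S_n(0)\le\big(\varepsilon_m-M_m(0)\big)_++O(\theta^4).$$
By (21) and (22), $M_m(0)\ge\min\{\varepsilon_m,\ Q_m/(c+k_m/2)\}$. Hence
$$S_n(0)\le\big(\theta^3/3-Q_m\big)_++O(\theta^3k_n).$$
If $n\theta\ge1$, then $k_n=O(\theta)$, and (27) gives the upper bound in (29). If $n\theta<1$ and $k_n$ is below a small absolute constant, then (27) shows that the positive part vanishes. If $k_n$ is above that constant, (26) suffices.

For the lower bound we may assume $q\le35\theta/32$, so that $k_n=O(\theta)$. By (10), (3) and (11),
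$$S_n(0)\ge\varepsilon_{n+1}-M_{n+1}(0)\ge\varepsilon_{n+1}-\frac{s_{n+1}}{s_n}Q_n=\frac{\theta^3}3-\frac{32}{105}\theta^2q+O(\theta^4).$$
This proves (29).

**Summation.** We have $\sum_{j\ge1}k_{2j}/c_j^3=O(\log\frac1\theta)$. So the term $j=0$, the terms $S_{2j}(2j)$ and the errors in (29) together contribute $O(\theta^2\log\frac1\theta)$ to (25).

Let $t_0=(35\theta/32)^{1/4}$. For $n=2j$, the main term of (29) vanishes unless $\xi^j\le t_0$. In that range $c_j^2c_{j+1}=\frac18\xi^{-3j}\big(1+O(\sqrt\theta)\big)$. Up to a factor $1+O(\sqrt\theta)$, the main term therefore contributes
$$\frac{2\theta^2}3\sum_{j\ge1}\xi^{3j}\Big(1-\frac{\xi^{4j}}{t_0^4}\Big)_+=\big(1+O(\theta)\big)\frac{2\theta}3\int_0^{t_0}t^2\Big(1-\frac{t^4}{t_0^4}\Big)dt=\big(1+O(\theta)\big)\frac8{63}\theta t_0^3.$$
Thus
$$R_\delta-R_\delta^{\rm comb}=\frac8{63}\Big(\frac{35}{32}\Big)^{3/4}\theta^{7/4}+O\Big(\theta^2\log\frac1\theta\Big).$$
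Substituting $\theta=\sqrt{2\delta}\,(1+O(\delta))$ completes the proof. ∎
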